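\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\pmolp}{\mathrm{PMOLP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Complexity Dichotomy for\\ Parametric Multi-objective Linear Programming}
\author{Claude}
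\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-objective linear programs whose objectives depend on non-negative parameters. For two special biobjective programs with one parameter, Yuden, Nemesch, and Ruzika show that the minimal solution sets are those of a triobjective linear program. We classify all polynomial dependencies, for any fixed numbers of objectives and parameters, by means of an associated weight cone. An equivalent non-parametric program exists if and only if this cone is polyhedral. Assuming $\mathrm P\neq\mathrm{NP}$, an output-polynomial algorithm exists if and only if the cone is full-dimensional and concave at every smooth boundary point. In particular, we determine the complexity of the general biobjective program with objectives $Cx+\lambda Dx$. If the rows of $C$ and $D$ span at most three dimensions, a minimal solution set $S$ and all breakpoints can be found in output-polynomial time with $\mathcal O(|S|)$ linear programs. Without this restriction, it is NP-hard to decide whether there is any breakpoint.
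\end{abstract}

\section{Introduction}\label{sec:intro}

This article belongs to two areas, \emph{parametric optimization} and \emph{multi-objective optimization}. We review what each of them offers for linear programs and then turn to their combination.

A parametric linear program asks for a set that contains an optimal solution for each value of the parameters. The topic goes back to Gass and Saaty~\cite{GS}, and Nemesch et al.~\cite{survey} survey it. Murty~\cite{Murty} shows that exponentially many solutions may be needed, so the natural aim is a running time that is polynomial in the sizes of input and output. The method of Eisner and Severance~\cite{ES} achieves this for one parameter. Nemesch et al.~\cite{adaptive} achieve it for any fixed number of parameters that enter a single objective affinely and range over a polyhedron. Michini and Wang~\cite{MW} bound the size of the output for structured feasible sets. For a parameter in the constraint matrix, Boveroux et al.~\cite{BCLL} prove that finding its best or worst value is NP-hard.

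In multi-objective linear programming, the corresponding task is to list the extreme nondominated images. Benson~\cite{Benson98} does so by outer approximation, Ehrgott et al.~\cite{ELS} give a dual version of his method, and Przybylski et al.~\cite{PGE} work with the decomposition of the set of weights of the weighted sum scalarization. B\"okler and Mutzel~\cite{BM} prove an output-polynomial bound for the dual method when the number of objectives is fixed. The weight-based methods of both areas rely on a polyhedral set of weights, on which optimality needs to be checked at finitely many vertices only.

Less is known when parameters and several objectives occur together. Benson~\cite{Benson85} generates the weakly efficient extreme points of a program with parametric criteria and solves a nonconvex subproblem for each candidate. The work closest to ours is that of Yuden et al.~\cite{YNR}. They formulate the parametric biobjective linear program
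\begin{equation*}
\min_{x\in X}\ (c_1x+\lambda d_1x,\ c_2x+\lambda d_2x)^\top,\qquad \lambda\geq0, \tag{PBLP}
\end{equation*}
and treat the cases $d_2=0$ and $d_2=d_1$. Their main result is that, in both cases, the weighted sum problems and the minimal solution sets correspond to those of the triobjective program with objectives $c_1x,c_2x,d_1x$ \cite[Theorems~12 and~17, Proposition~22]{YNR}. From this they derive algorithms for the breakpoints. The general PBLP is not covered.

We determine exactly how far this equivalence and its algorithmic consequences extend. We allow any fixed numbers of objectives and parameters and any polynomial dependency. Each dependency has a \emph{weight cone}, which may be curved, nonconvex, or of lower dimension. Our main result, Theorem~\ref{thm:main}, says that the equivalence extends precisely to the polyhedral weight cones. Output-polynomial solvability extends further, to all full-dimensional weight cones whose boundary is concave wherever it is smooth. For every other dependency, it is coNP-complete to verify a solution set of constant size. For PBLP, the dividing line is the rank of $c_1,c_2,d_1,d_2$. Rank at most three is tractable, which includes both cases of~\cite{YNR} as well as dependencies with no non-parametric equivalent. Rank four is hard.

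Three earlier ideas enter the proofs. Our algorithm follows the scheme of the dual Benson method~\cite{ELS,BM,adaptive}. Our reduction starts from the polytope that Matsui~\cite{Matsui} uses for linear multiplicative programming, following Pardalos and Vavasis~\cite{PV}; the same polytope underlies~\cite{BCLL}. Our geometric tool, Theorem~\ref{thm:hull}, is a relative of the results of Hillestad and Jacobsen~\cite{HJ1,HJ2} and Sen and Sherali~\cite{SS}, by which reverse convex constraints lead to polyhedral convex hulls. In place of a description by such constraints, it needs only a local condition at the smooth boundary points of a semialgebraic set.

Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:main} states the main theorem, treats the concave and the nonconcave case, and applies the results to PBLP and other examples. Section~\ref{sec:alg} contains the algorithms for solution sets and breakpoints.

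\section{Preliminaries}\label{sec:prelim}

We write $\geqq$ for the componentwise order, $\R^k_\geqq$ and $\R^k_>$ for the non-negative and the positive orthant, and $\|\cdot\|$ for the Euclidean norm. The empty set counts as a polytope. Throughout, the feasible set is a nonempty polyhedron $X=\{x\in\R^n: Ax\geqq b,\ x\geqq0\}$ with rational data.

\subsection{Multi-objective optimization}

Consider a multi-objective linear program (MOLP) $\min_{x\in X}Cx$ with $k$ objectives, each bounded from below on $X$. Its \emph{extreme nondominated images} are the vertices of $CX+\R^k_\geqq$. A \emph{solution set} is a subset of $X$ that contains a preimage of each of them. For $w\in\R^k_\geqq$, the \emph{weighted sum problem} is $\min_{x\in X}w^\top Cx$.

Every weighted sum problem attains its optimum at an extreme nondominated image, and every extreme nondominated image is the only optimal image for some weight. Hence, a set is a solution set if and only if it contains an optimal solution of every weighted sum problem.

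\subsection{Parametric programming}

For a family of MOLPs over $X$, indexed by $\lambda\in\R^p_\geqq$, we use the solution concept of~\cite{YNR}.

\begin{definition}[\textbf{Solution sets and breakpoints}]
A \emph{solution set} of the family is a subset of $X$ that is a solution set of each member. A solution set, of a MOLP or of a family, is \emph{minimal} if it has the least possible cardinality. For $p=1$, a value $\lambda>0$ is a \emph{breakpoint} if, for all sufficiently small $\varepsilon>0$, the members for $\lambda-\varepsilon$ and $\lambda+\varepsilon$ have no minimal solution set in common.
\end{definition}

We denote the cardinality of a minimal solution set of the family by $N$. An algorithm is \emph{output-polynomial} if its running time is polynomial in $N$ and the encoding length of the input.

\subsection{Semialgebraic sets}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. A function is semialgebraic if its graph is. We use the following standard facts.

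\begin{proposition}[\cite{BCR,vdD} for i--v, \cite{BPR} for vi]\label{prop:sa}\leavevmode
\begin{enumerate}[label=\roman*.]
\item A set defined by a first-order formula over $\R$ is semialgebraic. If it is nonempty and the coefficients of the formula are algebraic, it contains a point with algebraic coordinates.
\item For semialgebraic $R\subseteq\R^d$, there is a finite partition of $\R^{d-1}$ into semialgebraic cells, each open or of lower dimension, with the following property. Over each open cell there are finitely many pointwise strictly ordered $C^3$ functions such that $R$ is there a union of some of their graphs and some of the bands that the graphs cut out. A semialgebraic function on $\R^d$ is $C^3$ on a dense open set with finitely many components. A semialgebraic set of dimension $e$ is an $e$-dimensional $C^3$ submanifold near one of its points.
\item For nonempty semialgebraic $R$, we have $\dim(\cl R\setminus R)<\dim R$, and some nonzero polynomial vanishes on the boundary $\partial R$.
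\item The finite members of a semialgebraic family of sets have bounded cardinality.
\item (\L ojasiewicz) If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|^\nu\leq c|f|$ for some positive integers $\nu,c$.
\item A prenex formula with rational coefficients, a bounded number of variables, and bounded degrees can be converted in polynomial time into an equivalent quantifier-free formula with bounded degrees.
\end{enumerate}
\end{proposition}

Together with univariate root isolation, part~vi allows us to do the following in polynomial time for such formulas: decide their truth, split a subset of $\R$ into points and intervals, and list the points of a finite set. Each number that arises is stored as an integer polynomial of bounded degree with an isolating interval. By Carath\'eodory's theorem, the extreme points of $\conv R$ for $R\subseteq\R^d$ are the points of $R$ that are not convex combinations of $d+1$ or fewer other points of $R$. This is a first-order description.

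\begin{definition}[\textbf{Concave set}]\label{def:concave}
A boundary point $a$ of a closed set $R\subseteq\R^d$ is \emph{smooth} if, near $a$, we have $R=\{\rho\geq0\}$ for a $C^2$ function $\rho$ with $\nabla\rho(a)\neq0$. The set is \emph{concave at} such a point if
\begin{equation}\label{eq:concave}
v^\top\nabla^2\rho(a)\,v\geq0\qquad\text{for all }v\perp\nabla\rho(a).
\end{equation}
Otherwise, $a$ is a \emph{bulge point}. The set $R$ is \emph{concave} if $R=\cl\inter R$ and $R$ has no bulge point.
\end{definition}

Condition~\eqref{eq:concave} concerns the second fundamental form of $\partial R$ and does not depend on the choice of $\rho$. Full-dimensional polyhedra and complements of open balls are concave.

\begin{remark}\label{rem:bulge}
Suppose that \eqref{eq:concave} fails at $a$ for the vector $v$.
\begin{enumerate}[label=\roman*.]
\item By continuity, all boundary points near $a$ are bulge points. They form a piece of a hypersurface. Finitely many hyperplanes cannot cover this piece, since a relatively open part of it would then be flat and satisfy~\eqref{eq:concave}.
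\item By the implicit function theorem, there is a function $\theta$ with $\theta(0)=0$ and $\theta''>0$ such that $\rho(a+sv+t\nabla\rho(a))$ has the sign of $t-\theta(s)$ for small $|s|,|t|$. Thus, a plane section of $R$ is locally the epigraph of a strictly convex function.
\end{enumerate}
\end{remark}

\section{Parametric multi-objective linear programs}\label{sec:main}

We separate the form of the parametric dependency from the numerical data of an instance.

\begin{definition}[\textbf{Parametric Multi-objective Linear Program}]
A \emph{pattern} is a $k\times r$ matrix $M(\lambda)$ with entries in $\Q[\lambda_1,\dots,\lambda_p]$. An instance of the associated problem consists of $X$ and a matrix $F\in\Q^{r\times n}$, and it is the family
\begin{equation*}
\min_{x\in X}\ M(\lambda)Fx,\qquad\lambda\in\R^p_\geqq. \tag{$\pmolp(M)$}
\end{equation*}
We assume that every objective is bounded from below on $X$ for every $\lambda\in\R^p_\geqq$. The \emph{format} of $M$ consists of $k$, $p$, $r$, and the largest degree of an entry.
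\end{definition}

The two cases of~\cite{YNR} and the general PBLP have the patterns
\begin{equation}\label{eq:patterns}
\begin{pmatrix}1&0&\lambda\\0&1&0\end{pmatrix},\qquad
\begin{pmatrix}1&0&\lambda\\0&1&\lambda\end{pmatrix},\qquad
\begin{pmatrix}1&0&\lambda&0\\0&1&0&\lambda\end{pmatrix}.
\end{equation}
A pattern is \emph{reduced} if no $y\in\R^r\setminus\{0\}$ satisfies $M(\lambda)y=0$ for all $\lambda$. Every nonzero pattern is the product of a reduced pattern and a constant rational matrix of full row rank, which can be absorbed into $F$. We therefore consider reduced patterns only.

\begin{definition}[\textbf{Weight cone}]
Let $U\coloneqq\R^{k+p}_>$ and $\varphi(u)\coloneqq M(\lambda)^\top w$ for $u=(w,\lambda)$. The \emph{weight cone} of $M$ is $\K\coloneqq\cl\varphi(U)\subseteq\R^r$.
\end{definition}

The weighted sum problem for $u=(w,\lambda)$ is $\min_{x\in X}\varphi(u)^\top Fx$. The set $\K$ is a closed semialgebraic cone and need not be convex. Since $M$ is reduced, $\varphi(u)^\top y$ is a nonzero polynomial in $u$ for every $y\neq0$. Our main result is the following.

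\begin{theorem}\label{thm:main}
Let $M$ be a reduced pattern with weight cone $\K\subseteq\R^r$.
\begin{enumerate}[label=\roman*.]
\item Let $G$ be a constant matrix with $r$ columns. Then $\pmolp(M)$ and the MOLP $\min_{x\in X}GFx$ have the same minimal solution sets for all instances if and only if $\K$ is the convex cone generated by the rows of $G$.
\item If $\K$ is concave, a minimal solution set can be computed in output-polynomial time, solving $\mathcal O(N^{\lfloor r/2\rfloor})$ weighted sum problems. For $p=1$, the same holds for the set of breakpoints. These bounds remain valid if only the format is fixed and $M$ is part of the input.
\item If $\K$ is not concave, it is coNP-complete to decide, for an instance with bounded $X$, whether $r+2$ given feasible solutions form a solution set. Moreover, no output-polynomial algorithm computes a minimal solution set unless $\mathrm P=\mathrm{NP}$.
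\end{enumerate}
\end{theorem}

We prove part~i here, part~iii in Section~\ref{sec:hard}, and part~ii in Section~\ref{sec:alg}. Let $V$ be the image under $F$ of the vertex set of $X$. For a finite set $T\subseteq\R^r$, put $f_T(\omega)\coloneqq\min_{y\in T}\omega^\top y$. Then $\min_{x\in X}\omega^\top Fx=f_V(\omega)$ on $\varphi(U)$ and, by passing to limits, on $\K$. We call $y\in V$ \emph{essential} if it is the unique minimizer of $\varphi(u)^\top y$ over $V$ for some $u\in U$. The set of essential points is denoted by $Y^*$.

\begin{proposition}\label{prop:essential}
For a finite nonempty set $S\subseteq X$, the following are equivalent: (a) $S$ is a solution set; (b) $f_{FS}=f_V$ on $\K$; (c) $Y^*\subseteq FS$. In particular, $N=|Y^*|$, and $S$ is a minimal solution set if and only if $F$ maps it bijectively onto $Y^*$.
\end{proposition}
\begin{proof}
Statement (a) means that $f_{FS}=f_V$ on $\varphi(\cl U)$, which is equivalent to (b) by continuity. Let $U'$ consist of those $u\in U$ for which the numbers $\varphi(u)^\top y$, $y\in V\cup FS$, are pairwise distinct. This set is dense in $U$ because $M$ is reduced. If (c) holds, then $f_{FS}=f_V$ on $\varphi(U')$ and hence on $\K$. Conversely, a point $y\in Y^*$ is the unique minimizer over $V$ for an open set of vectors $u$, and thus for some $u\in U'$. Under (b), we get $f_{FS}(\varphi(u))=\varphi(u)^\top y$, which forces $y\in FS$.
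\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.i]
The equivalence of (a) and (b) also holds for the MOLP, with the cone generated by the rows of $G$ in place of $\K$. So equal cones give the same finite solution sets.

Now suppose that one of the two cones, $\K_1$, contains a vector $\bar\omega$ outside the other, $\K_2$. As $\K_2$ is closed, there is a narrow simplicial cone $\{\omega:\omega^\top a^i\geq0,\ i=1,\dots,r\}$ with rational $a^i$ that has $\bar\omega$ in its interior and meets $\K_2$ only in the origin. Let $X=\{x\in\R^r_\geqq:\sum_ix_i\leq1\}$, and let $F$ have the columns $a^i$. The point $x=0$ is the only optimal solution for $\bar\omega$, so it lies in every finite solution set for $\K_1$. It is not optimal for any nonzero vector of $\K_2$. In a minimal solution set for $\K_2$, it can therefore be replaced by any other feasible point. Hence, the two problems do not have the same minimal solution sets.
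\end{proof}

\subsection{Case I: Concave weight cones}

A curved set of weights can be checked at finitely many points if its convex hull is a polytope. We show that concavity guarantees this. For a nonempty compact set $R\subseteq\R^d$, let $h_R(z)\coloneqq\min_{\omega\in R}\omega^\top z$. This function is concave and Lipschitz continuous.

\begin{proposition}\label{prop:support}
Let $R$ be compact and semialgebraic. If $\conv R$ is not a polytope, there is a nonempty open set of pairs $(z,v)$ such that $h_R$ is $C^3$ near $z$ and $v^\top\nabla^2h_R(z)v<0$.
\end{proposition}
\begin{proof}
The function $h_R$ is $C^3$ on a dense open set $\Omega$ with finitely many components, and its Hessian is negative semidefinite there. It suffices to show that the Hessian is nonzero somewhere. Otherwise, $\nabla h_R$ takes only a finite set $T$ of values on $\Omega$. For $z\in\Omega$, every minimizer of $\omega^\top z$ over $R$ equals $\nabla h_R(z)$. Hence $T\subseteq R$, and $h_R=h_T$ on $\Omega$ and thus everywhere. This gives $\conv R=\conv T$, a contradiction.
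\end{proof}

\begin{proposition}\label{prop:compact}
The convex hull of a compact concave semialgebraic set $R\subseteq\R^d$ is a polytope.
\end{proposition}
\begin{proof}
We use induction on $d$, the case $d=1$ being trivial. Call $e\neq0$ a \emph{good direction} if every line parallel to $e$ meets $\partial R$ in finitely many points. Good directions are dense: if a nonzero polynomial vanishes on $\partial R$, then every $e$ at which its top-degree part is nonzero is good.

Fix a good direction and rotate it to the last axis. Let $R'$ be the projection of $R$ to $\R^{d-1}$. Take the partition from Proposition~\ref{prop:sa}.ii, and let $\Sigma$ be the union of its non-open cells. Then $\Sigma$ is closed, has dimension at most $d-2$, and contains $\partial R'$. Since $R$ is bounded and $R=\cl\inter R$, the part of $R$ over an open cell in $R'$ consists of one or more closed bands
\[
\{(x,t):\alpha_i(x)\leq t\leq\beta_i(x)\},\qquad \alpha_1<\beta_1<\alpha_2<\beta_2<\cdots.
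\]
Applying \eqref{eq:concave} to $\rho=\beta_i(x)-t$ and to $\rho=t-\alpha_i(x)$ gives
\begin{equation}\label{eq:bands}
\nabla^2\beta_i\succeq0,\qquad\nabla^2\alpha_i\preceq0.
\end{equation}

Let $d=2$. By \eqref{eq:bands}, each point on the graph of $\alpha_i$ or $\beta_i$ is the midpoint of a short tangent segment inside the band, so it is not an extreme point of $\conv R$. The other boundary points lie over the finite set $\Sigma$ and are finite in number. Hence, $\conv R$ is a polytope.

Let $d\geq3$. We claim that $R'$ is concave. It is compact and the closure of its interior, because the projection is continuous and open. Let $\ell(x)$ be the Lebesgue measure of $\{t:(x,t)\in R\}$. For each $x$, the indicator function of $R$ is continuous at $(x,t)$ for all but finitely many $t$. By dominated convergence, $\ell$ is continuous on $\R^{d-1}$, and so $\ell=0$ on $\partial R'$. On $R'\setminus\Sigma$, we have $\ell=\sum_i(\beta_i-\alpha_i)>0$, and $\nabla^2\ell\succeq0$ by \eqref{eq:bands}.

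Suppose that $R'$ has a bulge point. By Remark~\ref{rem:bulge}.i, its bulge points contain a hypersurface piece of dimension $d-2$. By Proposition~\ref{prop:sa}.iii, the set $\partial R'\cap\cl(\Sigma\setminus\partial R')$ has smaller dimension. So there is a bulge point near which $\Sigma$ coincides with $\partial R'$. Remark~\ref{rem:bulge}.ii yields a short chord with both end points in $\partial R'$ and all other points in $R'\setminus\Sigma$. Along this chord, $\ell$ is continuous and convex, zero at both ends, and positive in between. This is impossible, which proves the claim.

By induction, the orthogonal projection of $\conv R$ along any good direction $e$ is a polytope. That is, $h_R$ is piecewise linear on $e^\perp$. If $\conv R$ is not a polytope, take $(z,v)$ from Proposition~\ref{prop:support} and a nonzero vector $e^0$ orthogonal to both. For a good direction $e$ close to $e^0$, the projections of $z$ and $v$ to $e^\perp$ still form a pair in the open set of that proposition. Then $h_R$ is not piecewise linear on $e^\perp$, a contradiction.
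\end{proof}

\begin{theorem}\label{thm:hull}
If $R\subseteq\R^d$ is concave and semialgebraic, then $\conv(R\cap P)$ is a polytope for every polytope $P$.
\end{theorem}
\begin{proof}
We may assume $R\cap P\neq\emptyset$. Write $P=\{\psi\leq0\}$, where $\psi$ is the maximum of finitely many nonconstant affine functions. For $\varepsilon>0$, let
\[
R_\varepsilon\coloneqq\cl\bigl(\inter R\cap\{\psi<\varepsilon\}\bigr).
\]
This set is compact, semialgebraic, and the closure of its interior. It coincides with $R$ on $\{\psi<\varepsilon\}$, and $R\cap P\subseteq R_\varepsilon\subseteq R\cap\{\psi\leq\varepsilon\}$. Its bulge points must therefore lie in $\{\psi=\varepsilon\}$, which is covered by finitely many hyperplanes. By Remark~\ref{rem:bulge}.i, there are none. Thus, $\conv R_\varepsilon$ is a polytope by Proposition~\ref{prop:compact}.

By Proposition~\ref{prop:sa}.iv, there is an $m$ independent of $\varepsilon$ such that $\conv R_\varepsilon$ is the convex hull of $m$ points of $R_\varepsilon$, with repetitions allowed. Along a suitable sequence $\varepsilon\to0$, these points converge to $m$ points of $R\cap P$. The convex hull of the limits contains $R\cap P$ and therefore equals $\conv(R\cap P)$.
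\end{proof}

\subsection{Case II: Nonconcave weight cones}\label{sec:hard}

For weight cones, Theorem~\ref{thm:hull} has a converse.

\begin{proposition}\label{prop:converse}
A weight cone $\K$ is concave if and only if $\conv(\K\cap\Delta)$ is a polytope for every simplex $\Delta$ with linearly independent vertices. It is also concave if and only if it has dimension $r$ and no bulge point.
\end{proposition}
\begin{proof}
If $\dim\K=r$, then $\varphi(U)$ has interior points. By Sard's theorem, the Jacobian of $\varphi$ has rank $r$ somewhere. Its minors are polynomials, so it has rank $r$ on a dense subset of $U$. This subset is mapped into $\inter\K$, so $\K=\cl\inter\K$. This proves the second statement.

One direction of the first statement is Theorem~\ref{thm:hull}. For the other, let $\K$ be nonconcave. We first find a polytope $P$ for which $\conv(\K\cap P)$ is not a polytope. If $\K$ has a bulge point, a small rectangle in the plane of Remark~\ref{rem:bulge}.ii will do.

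Otherwise, $1\leq\dim\K<r$. After permuting coordinates, there are open boxes $B,B'$ such that $\K\cap(B\times B')$ is the graph of a $C^3$ map $\chi:B\to B'$. If $\chi$ were affine, an equation $\varphi(u)^\top y=\beta$ with $y\neq0$ would hold on the nonempty open set $U\cap\varphi^{-1}(B\times B')$, and hence identically. Setting $w=0$ gives $\beta=0$, which is impossible for a reduced pattern. So some component of $\chi$ is strictly convex or strictly concave on a segment $I\subseteq B$. Let $P=I\times B''$, where $B''\subseteq B'$ is a closed box containing $\chi(I)$. A linear image of $\K\cap P$ is then a strictly convex plane arc, so $\conv(\K\cap P)$ is not a polytope.

Now take such a polytope $P$ of least dimension. Its proper faces contain only finitely many extreme points of $\conv(\K\cap P)$, so some extreme point $\omega\neq0$ lies in the relative interior of $P$. If the affine hull of $P$ contained the origin, we would have $(1\pm\varepsilon)\omega\in\K\cap P$ for small $\varepsilon$, a contradiction. Hence, the simplices of a triangulation of $P$ have linearly independent vertices. For at least one of them, $\conv(\K\cap\Delta)$ is not a polytope.
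\end{proof}

\begin{remark}\label{rem:decide}
A compact convex set fails to be a polytope exactly if its extreme points have an accumulation point. For $\conv(\K\cap\Delta)$, this is a first-order condition on the vertices of $\Delta$. Hence, it is decidable whether a given pattern has a concave weight cone. If it does not, some simplex with algebraic vertices witnesses this, by Proposition~\ref{prop:sa}.i.
\end{remark}

We reduce from the NP-complete problem \textsc{Partition}~\cite{GJ}, which asks whether positive integers $a_1,\dots,a_q$ can be split into two parts of equal sum. The next statement is a variant of Matsui's construction~\cite{Matsui}. We include a proof because we need an explicit gap.

\begin{proposition}\label{prop:gadget}
From an instance of \textsc{Partition}, one can compute in polynomial time a rational $\gamma\in(0,1)$, an inequality description of a nonempty polytope $Q$ in a unit cube, and rational affine functions $s:Q\to[0,\frac13]$ and $t:Q\to[-\frac14,\frac14]$ with the following property. For a yes-instance, some point of $Q$ has $t-s^2=-\gamma$. For a no-instance, $t-s^2\geq\gamma$ on all of $Q$.
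\end{proposition}
\begin{proof}
For a symmetric $q\times q$ matrix $\xi$, write $\xi_i=\xi_{ii}$. Define $Q$ by
\[
0\leq\xi_{ij}\leq\xi_i,\quad \xi_{ij}\geq\xi_i+\xi_j-1\quad\text{for all }i,j,\qquad\sum_ia_i(2\xi_i-1)=0.
\]
It contains the matrix with all entries $\frac12$. Let $\bar a=\sum_ia_i$ and
\[
\gamma=\frac{16^{-q}}{24\,\bar a},\qquad s=\sum_i4^{-i}\xi_i,\qquad t=\sum_{i,j}4^{-i-j}\xi_{ij}-\gamma.
\]
A partition gives a binary point with $\xi_{ij}=\xi_i\xi_j$, at which $t-s^2=-\gamma$.

For any $\xi\in Q$, we have $\xi_{ij}-\xi_i\xi_j=(1-\xi_i)\xi_{ij}-\xi_i(\xi_j-\xi_{ij})$, and both products on the right lie in $[0,\xi_i(1-\xi_i)]$. Therefore,
\[
t+\gamma-s^2\geq\sum_i16^{-i}\xi_i(1-\xi_i)\Bigl(1-2\sum_{j>i}4^{i-j}\Bigr)\geq\frac13\sum_i16^{-i}\xi_i(1-\xi_i).
\]
Round each $\xi_i$ to a nearest integer $\bar\xi_i$. For a no-instance, $1\leq|\sum_ia_i(2\bar\xi_i-1)|\leq2\bar a\max_i|\bar\xi_i-\xi_i|$. So $\xi_i(1-\xi_i)\geq1/(4\bar a)$ for some $i$, and $t+\gamma-s^2\geq2\gamma$.
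\end{proof}

We turn $Q$ into an instance by the disjunctive formulation of Balas~\cite{Balas}. Write $Q=\{\xi\geqq0:A'\xi\geqq b'\}$, with $\xi$ viewed as a vector. Given a rational affine map $z(\xi)=Z\xi+z'$ into $\R^r$ and points $y^1,\dots,y^m\in\Q^r$, let
\begin{equation}\label{eq:instance}
X=\Bigl\{(\xi,\mu)\geqq0:A'\xi\geqq\mu_0b',\ \sum_{i=0}^m\mu_i=1\Bigr\},\qquad F(\xi,\mu)=Z\xi+\mu_0z'+\sum_{i=1}^m\mu_iy^i.
\end{equation}
Then $X$ is a polytope and $FX=\conv(z(Q)\cup\{y^1,\dots,y^m\})$. For $i\geq1$, the feasible point $x^i$ with $\mu_i=1$ has the image $y^i$.

The following proof magnifies a curved part of $\K$ until it looks like the parabola $t=s^2$. The points $y^i$ take care of all weights away from this part.

\begin{proof}[Proof of Theorem~\ref{thm:main}.iii]
A set $S$ fails to be a solution set exactly if some vertex $x$ of $X$ satisfies $\varphi(u)^\top Fx<f_{FS}(\varphi(u))$ for some $u\in U$. Given $x$, this can be tested in polynomial time by Proposition~\ref{prop:sa}.vi. So the problem is in coNP.

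\emph{Constants.} All objects in this paragraph depend on $M$ only. By Remark~\ref{rem:decide}, there is a simplex $\Delta$ with linearly independent algebraic vertices such that the convex hull of $R\coloneqq\K\cap\Delta$ is not a polytope. Choose algebraic vectors $\sigma,a^1,\dots,a^{r+1}$ with
\[
\omega^\top\sigma=1\ \text{ on }\Delta,\qquad\cone\Delta=\{\omega:\omega^\top a^i\geq0,\ i=1,\dots,r+1\}.
\]
To obtain the $a^i$, extend the vertices of $\Delta$ to a basis by unit vectors. Take the dual basis and the negative sum of those dual vectors that belong to the added vectors. By Proposition~\ref{prop:support}, there are rational $z^0,v$ with
\[
h_R(z^0+\tau v)=h_0+h_1\tau-h_2\tau^2+\mathcal O(|\tau|^3)\quad(\tau\to0),\qquad h_2>0.
\]
The numbers $h_0,h_1,h_2$ are defined by formulas with algebraic coefficients, so they are algebraic. Let $W$ be the set of unit vectors in $\K$, let $W_0=W\cap\cone\Delta$, and let $\pi(\omega)=\max\{0,-\omega^\top a^1,\dots,-\omega^\top a^{r+1}\}$. By Proposition~\ref{prop:sa}.v, there is a positive integer $\nu$ such that, for every sufficiently large integer $c$,
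\begin{equation}\label{eq:loj}
\dist(\omega,W_0)^\nu\leq c\,\pi(\omega)\ \text{ on }W,\qquad\|\omega\|\leq c\ \text{ on }\Delta,\qquad\|\sigma\|\leq c.
\end{equation}

\emph{Construction.} Take $Q,s,t,\gamma$ from Proposition~\ref{prop:gadget}. For $\varepsilon>0$, consider the vector
\[
z^0+\varepsilon sv-(h_0+h_1\varepsilon s-h_2\varepsilon^2t)\,\sigma.
\]
It is affine in $(s,t)$. Replace its three coefficient vectors by rational vectors at distance at most $\varepsilon^3$, and call the resulting affine map $z:Q\to\R^r$. Adding $\theta\sigma$ to the argument of $h_R$ adds $\theta$ to its value, and $h_R$ is Lipschitz continuous. Hence, we can fix $c$ in \eqref{eq:loj} and $\varepsilon_0>0$, both depending on $M$ only, such that for all $\varepsilon\leq\varepsilon_0$,
\begin{equation}\label{eq:taylor}
\|z\|\leq c\quad\text{and}\quad\bigl|h_R(z)-h_2\varepsilon^2(t-s^2)\bigr|\leq c\,\varepsilon^3\qquad\text{on }Q.
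\end{equation}
Fix a rational constant $0<\kappa\leq\min\{\varepsilon_0,h_2/(2c)\}$ and set $\varepsilon=\kappa\gamma$. Then $h_2\varepsilon^2\gamma\geq2c\varepsilon^3$. Let $L=(2c+1)\,c\,(c/\varepsilon^3)^\nu$, and choose rational points with
\[
\|y^i-La^i-\sigma\|\leq1/c\quad(i=1,\dots,r+1),\qquad y^{r+2}=0.
\]
Form the instance \eqref{eq:instance} and let $S=\{x^1,\dots,x^{r+2}\}$. The construction needs only polynomially many digits of finitely many fixed algebraic numbers, so it takes polynomial time.

\emph{Yes-instances.} By \eqref{eq:taylor}, there is a $\xi\in Q$ with $h_R(z(\xi))<0$, that is, $\omega^\top z(\xi)<0$ for some $\omega\in R$. On the other hand, $\omega^\top y^{r+2}=0$ and $\omega^\top y^i\geq L\omega^\top a^i+1-1\geq0$ for $i\leq r+1$. So $S$ is not a solution set, by Proposition~\ref{prop:essential}.

\emph{No-instances.} Let $\xi\in Q$. By \eqref{eq:taylor}, $h_R(z(\xi))\geq c\varepsilon^3$. The vectors of $W_0$ are the normalized vectors of $R$, so $\omega^\top z(\xi)\geq\varepsilon^3$ on $W_0$. Now let $\omega\in W$. If $\dist(\omega,W_0)\leq\varepsilon^3/c$, then $\omega^\top z(\xi)\geq0=\omega^\top y^{r+2}$. Otherwise, \eqref{eq:loj} gives $L\pi(\omega)\geq2c+1$, and some $i\leq r+1$ satisfies
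\[
\omega^\top y^i\leq-(2c+1)+c+1=-c\leq\omega^\top z(\xi).
\]
Thus, $S$ contains an optimal solution for every $\omega\in\K$ and is a solution set. This proves coNP-hardness.

Finally, suppose that an output-polynomial algorithm exists. Run it for the time it is allowed when $N\leq r+2$. If it does not stop, $S$ is not a solution set. If it returns $S'$, then $S$ is a solution set exactly if $FS'\subseteq FS$, by Proposition~\ref{prop:essential}. This decides \textsc{Partition} in polynomial time.
\end{proof}

\subsection{Examples and further results}

We first generalize the two cases of~\cite{YNR} directly. Fix matrices $B_j\in\Q^{k\times r_j}$ of rank $r_j\geq1$ that distribute the parametric terms over the objectives, and consider
\begin{equation}\label{eq:B}
\min_{x\in X}\ Cx+\sum_{j=1}^p\lambda_jB_jD_jx
\end{equation}
with input $X$, $C\in\Q^{k\times n}$, and $D_j\in\Q^{r_j\times n}$.

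\begin{corollary}\label{cor:B}
Every reduced pattern with $r>k+p$ falls under Theorem~\ref{thm:main}.iii. Problem~\eqref{eq:B} falls under Theorem~\ref{thm:main}.ii if and only if $r_1=\dots=r_p=1$. If, in addition, all $B_j$ are non-negative, its minimal solution sets are those of the MOLP with objectives $Cx,D_1x,\dots,D_px$.
\end{corollary}
\begin{proof}
The first claim holds because $\dim\K\leq k+p$. Problem~\eqref{eq:B} has the reduced pattern $(I,\lambda_1B_1,\dots,\lambda_pB_p)$ with $r=k+\sum_jr_j$, so the first claim applies if some $r_j\geq2$. Otherwise, $\K$ is the closure of the union of the open polyhedral cones
\[
\{(w,\eta):w\in\R^k_>,\ \sigma_jw^\top B_j>0,\ \sigma_j\eta_j>0\text{ for all }j\},\qquad\sigma\in\{\pm1\}^p.
\]
It is concave by Remark~\ref{rem:bulge}.i. For non-negative $B_j$, it equals $\R^{k+p}_\geqq$, and Theorem~\ref{thm:main}.i applies with $G=I$.
\end{proof}

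The choices $B_1=(1,0)^\top$ and $B_1=(1,1)^\top$ give \cite[Proposition~22]{YNR}. The third pattern in \eqref{eq:patterns} is hard, and so is the single-objective pattern $(1,\lambda,\lambda^2)$. The latter shows that the next result needs affine entries.

\begin{proposition}\label{prop:three}
If $M(\lambda)=M_0+\sum_{j=1}^p\lambda_jM_j$ is reduced and $r\leq3$, then $\K$ is concave, for any $k$ and $p$.
\end{proposition}
\begin{proof}
We use Proposition~\ref{prop:converse}. Its condition is trivial for points and segments, so let $r=3$ and let $\Delta$ be a triangle with linearly independent vertices. Let $L_i\subseteq\K$ be the polyhedral cone generated by the $i$-th rows of $M_0,\dots,M_p$. Let $\Pi$ be the convex hull of the sets $L_i\cap\Delta$ and of the intersections of $\K$ with the three edges of $\Delta$. It is a polytope contained in $\conv(\K\cap\Delta)$.

Fix $\lambda\in\R^p_>$, and let $K_\lambda\subseteq\K$ be the convex cone generated by the rows of $M(\lambda)$. A vertex of the polytope $K_\lambda\cap\Delta$ either lies on an edge of $\Delta$ or spans an extreme ray of $K_\lambda$. In the second case, it is a positive multiple of a row of $M(\lambda)$ and lies in some $L_i$. Hence $K_\lambda\cap\Delta\subseteq\Pi$. A point of $\K$ in the relative interior of $\Delta$ is an interior point of $\cone\Delta$, so it is a limit of points of the sets $K_\lambda\cap\Delta$. As $\Pi$ is closed, we get $\conv(\K\cap\Delta)=\Pi$.
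\end{proof}

\begin{example}
Consider the $k$ objectives $c_ix+\lambda c_{i+1}x$, $i=1,\dots,k$, so that $r=k+1$.

For $k=2$, the vector $\varphi(w,\lambda)=(w_1,\lambda w_1+w_2,\lambda w_2)$ lists the coefficients of the polynomial $(w_1\tau+w_2)(\tau+\lambda)$ in $\tau$. Therefore,
\[
\K=\{\omega\in\R^3_\geqq:\omega_2^2\geq4\omega_1\omega_3\}.
\]
This cone contains $(1,0,0)$ and $(0,0,1)$ but not their sum. So the problem has no non-parametric equivalent in the sense of Theorem~\ref{thm:main}.i. It is nevertheless solvable in output-polynomial time, by Proposition~\ref{prop:three}.

For $k=3$, let $\rho(\omega)=\omega_2\omega_3-\omega_1\omega_4$. Then $\rho(\varphi(w,\lambda))=w_2(\lambda^2w_1+\lambda w_2+w_3)$, so $\rho\geq0$ on $\K$. The Jacobian of $\varphi$ is nonsingular at $w=(1,0,1)$, $\lambda=1$. Hence, $\K=\{\rho\geq0\}$ near $a=(1,1,1,1)$. The vector $v=(0,1,-1,0)$ is orthogonal to $\nabla\rho(a)$, and $v^\top\nabla^2\rho(a)v=-2$. So $a$ is a bulge point, and the problem is hard although $\K$ is full-dimensional.
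\end{example}

We now describe the breakpoints of an arbitrary reduced pattern with $p=1$. For $\lambda>0$, let
\begin{equation}\label{eq:E}
E(\lambda)\coloneqq\{y\in Y^*:\text{ some }w\in\R^k_\geqq\text{ satisfies }w^\top M(\lambda)(y'-y)>0\text{ for all }y'\in Y^*\setminus\{y\}\}.
\end{equation}
For each $y$, the set $\{\lambda:y\in E(\lambda)\}$ is semialgebraic. So finitely many points split $(0,\infty)$ into open intervals on which $E$ is constant. We write $E(\lambda^-)$ and $E(\lambda^+)$ for its values immediately to the left and to the right of $\lambda$.

\begin{proposition}\label{prop:break}
For all but finitely many $\lambda>0$, the minimal solution sets of the MOLP at $\lambda$ are the subsets of $X$ that $F$ maps bijectively onto $E(\lambda)$. Consequently, $\lambda>0$ is a breakpoint if and only if $E(\lambda^-)\neq E(\lambda^+)$.
\end{proposition}
\begin{proof}
Exclude those $\lambda$ at which $M(\lambda)$ annihilates a nonzero vector of the form $y-y'$ with $y,y'\in V$, or of the form $Fd$ with $d$ an extreme direction of $X$. There are finitely many of them, as $M$ is reduced. Fix any other $\lambda$. By Proposition~\ref{prop:essential}, the extreme nondominated images are the vertices of $\conv(M(\lambda)Y^*)+\R^k_\geqq$. Since $M(\lambda)$ is injective on $V$, these are the distinct points $M(\lambda)y$ with $y\in E(\lambda)$. The preimage of such a point in $X$ is the optimal face of a weighted sum problem. By the choice of $\lambda$, the map $F$ sends the vertices of this face to $y$ and its extreme directions to $0$. So the face is $\{x\in X:Fx=y\}$, and both claims follow.
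\end{proof}

For the general biobjective program, we obtain the following.

\begin{theorem}\label{thm:pblp}
For instances of PBLP in which $c_1,c_2,d_1,d_2$ are linearly dependent, a minimal solution set and all breakpoints can be computed in output-polynomial time with $\mathcal O(N)$ weighted sum problems. For general instances with bounded $X$, it is NP-hard to distinguish those with $N=2$ and no breakpoint from those with $N\geq3$ and at least one breakpoint.
\end{theorem}
\begin{proof}
For the first claim, let the rows of $F$ be a basis of the span of $c_1,c_2,d_1,d_2$; the case in which all four vanish is trivial. Expressing the four vectors in this basis gives a reduced affine pattern with $r\leq3$. Now apply Proposition~\ref{prop:three} and Theorem~\ref{thm:main}.ii.

For the second claim, use \eqref{eq:instance} in the coordinates $(c_1x,c_2x,d_1x,d_2x)$ with
\[
y^1=(4,0,4,0),\qquad y^2=(0,4,0,0),\qquad z=(1+2s+t,\ 3-2s,\ 0,\ 1).
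\]
At $\lambda$, the corresponding images are $(4+4\lambda,0)$, $(0,4)$, and $(1+2s+t,\,3-2s+\lambda)$. The last vector is positive on $Q$, so the first two are always extreme nondominated images. They are the only ones exactly if all images $\eta$ satisfy $\eta_1+(1+\lambda)\eta_2\geq4(1+\lambda)$. For the image of $z$, the slack of this inequality is
\[
\lambda^2-2s\lambda+t=(\lambda-s)^2+t-s^2.
\]
For a no-instance of \textsc{Partition}, the slack is always positive. Then $\{x^1,x^2\}$ is a minimal solution set for every $\lambda$, so $N=2$ and there is no breakpoint. For a yes-instance, some $\xi\in Q$ has negative slack on an open interval of positive values of $\lambda$. On this interval, there are at least three extreme nondominated images. For $\lambda\geq1$, the slack is at least $\frac13-\frac14$, so there are only two. Hence $N\geq3$, and Proposition~\ref{prop:break} yields a breakpoint.
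\end{proof}

\section{Algorithms}\label{sec:alg}

It remains to prove Theorem~\ref{thm:main}.ii. The first algorithm computes a minimal solution set, and the second derives the breakpoints from it. Throughout this section, the format is fixed and $M$ is part of the input.

\subsection{Weight cone algorithm}

The vectors $\omega\in\K$ that we have to examine may be irrational, and they may lie outside $\varphi(\cl U)$. Ties may also produce solutions that belong to no minimal solution set. One suitably chosen weighted sum problem resolves all three issues.

\begin{proposition}\label{prop:solve}
Let $\omega\in\K$ have algebraic coordinates of bounded degree. In polynomial time and with one weighted sum problem, we can compute a vertex $x$ of $X$ such that $Fx\in Y^*$ and $\omega^\top Fx=f_V(\omega)$.
\end{proposition}
\begin{proof}
By Cramer's rule, we can compute an integer $H$ of polynomial encoding length such that every nonzero difference of two points of $V$ is a positive multiple of a vector in
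\[
\mathcal G\coloneqq\{g\in\mathbb Z^r\setminus\{0\}:\|g\|\leq H\}.
\]
Consider the $r$ integer polynomials that represent the coordinates of $\omega$. Let $e$ be the product of their degrees, $\ell$ the absolute value of the product of their leading coefficients, and $B\geq1$ an integer bound on the moduli of their complex roots. For $g\in\mathcal G$, the number $\ell\,\omega^\top g$ is an algebraic integer of degree at most $e$, and its conjugates have modulus at most $\ell rBH$. If it is nonzero, the product of its conjugates is a nonzero integer. Hence, either $\omega^\top g=0$ or $|\omega^\top g|\geq\delta\coloneqq(\ell rBH)^{-e}$.

The set $\Omega\coloneqq\{u\in U:\|\varphi(u)-\omega\|<\delta/H\}$ is open and nonempty. For $u\in\Omega$ and $g\in\mathcal G$, the inequality $\omega^\top g>0$ implies $\varphi(u)^\top g>0$. So every minimizer of $\varphi(u)^\top y$ over $V$ also minimizes $\omega^\top y$.

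We now find a rational $u\in\Omega$ at which none of the nonzero polynomials $\varphi(u)^\top g$, $g\in\mathcal G$, vanishes. After clearing the denominators of $M$, their coefficients are integers. A common bound $H_1$ on their absolute values can be computed from $H$ and $M$ without listing $\mathcal G$. Use Proposition~\ref{prop:sa}.vi to find an interval in the projection of $\Omega$ to the first axis. In it, choose an odd multiple $u_1$ of $2^{-j}$, where $2^j>H_1$ and $j$ is polynomially bounded. By the rational root theorem, $u_1$ is not a root of any nonzero univariate integer polynomial with coefficients bounded by $H_1$. So all our polynomials stay nonzero when $u_1$ is substituted. Clear denominators, update the bound, replace $\Omega$ by its fiber over $u_1$, and continue with the next coordinate. There are $k+p$ steps, and each increases the encoding lengths polynomially.

For the resulting $u$, the minimizer of $\varphi(u)^\top y$ over $V$ is unique and hence essential. An optimal vertex of the weighted sum problem for $u$ is as required, and linear programming finds one in polynomial time.
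\end{proof}

We denote this procedure by $\textsc{Solve}(\omega)$. For $T\subseteq Y^*$ and $y\in T$, let
\[
P_T(y)\coloneqq\{\omega\in[-1,1]^r:\omega^\top y\leq\omega^\top y'\text{ for all }y'\in T\},\qquad\W_T(y)\coloneqq\K\cap P_T(y).
\]
The sets $\W_T(y)$ play the role of weight set components. If $\K$ is concave, $\conv\W_T(y)$ is a polytope by Theorem~\ref{thm:hull}. Its vertex set is then a finite set, described by a formula of polynomial length with boundedly many variables and bounded degrees. It can therefore be listed in time polynomial in $|T|$ and the input length.

\begin{algorithm}[ht]
\caption{Weight cone algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Require An instance of $\pmolp(M)$ with a concave weight cone.
\Ensure A minimal solution set $S$.
\State $S\gets\{\textsc{Solve}(0)\}$, \ $\mathcal Z\gets\emptyset$
\While{some polytope $\conv\W_{FS}(y)$, $y\in FS$, has a vertex $\omega\notin\mathcal Z$}
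\State $x\gets\textsc{Solve}(\omega)$, \ $\mathcal Z\gets\mathcal Z\cup\{\omega\}$
\If{$Fx\notin FS$}
\State $S\gets S\cup\{x\}$
\EndIf
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:correct}
On termination, Algorithm~\ref{alg:main} returns a minimal solution set.
\end{theorem}
\begin{proof}
After each iteration, $F$ maps $S$ injectively into $Y^*$, and $f_{FS}=f_V$ on $\mathcal Z$. At termination, let $\omega\in\K\cap[-1,1]^r$ and choose $y\in FS$ with $\omega\in\W_{FS}(y)$. Every vertex $\omega'$ of $\conv\W_{FS}(y)$ lies in $\mathcal Z$, so $y$ is a minimizer over $V$ for $\omega'$. Since $\omega$ is a convex combination of these vertices, $y$ is also a minimizer for $\omega$. By scaling, $f_{FS}=f_V$ on $\K$. The claim follows from Proposition~\ref{prop:essential}.
\end{proof}

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg:main} solves $\mathcal O(N^{\lfloor r/2\rfloor})$ weighted sum problems and runs in output-polynomial time. The constants depend on the format only.
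\end{theorem}
\begin{proof}
Fewer than $N$ iterations enlarge $S$. Consider any other iteration, with its $y$ and $\omega$. There, $\omega^\top y=f_{FS}(\omega)=f_V(\omega)$, so $\omega\in\W_{Y^*}(y)\subseteq\W_{FS}(y)$. Being a vertex of the larger convex hull, $\omega$ is a vertex of $\conv\W_{Y^*}(y)$. No vector is examined twice. It therefore suffices to count the distinct vertices of the polytopes $\conv\W_{Y^*}(y)$, $y\in Y^*$.

For each facet $\Gamma$ of $[-1,1]^r$, fix $\theta_0<\min_\Gamma f_{Y^*}$ and consider
\[
\{(\omega,\theta):\omega\in\Gamma,\ \theta_0\leq\theta\leq f_{Y^*}(\omega)\}.
\]
This is an $r$-dimensional polytope with fewer than $N+2r$ facets, and $P_{Y^*}(y)\cap\Gamma$ is the projection of its face $\theta=\omega^\top y$. Among the $r$-polytopes with a given number of vertices, the cyclic polytope has the most complete flags~\cite{BE}. By polarity, the barycentric subdivision of the boundary of our polytope has $\mathcal O(N^{\lfloor r/2\rfloor})$ simplices. Project them to $\Gamma$ and take convex hulls with the origin. Over all $\Gamma$, this gives $\mathcal O(N^{\lfloor r/2\rfloor})$ polytopes $\Delta$ with at most $r+1$ vertices each, and every $P_{Y^*}(y)$ is a union of some of them.

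Each vertex of $\conv\W_{Y^*}(y)$ is thus a vertex of one of the polytopes $\conv(\K\cap\Delta)$. The extreme point sets of these convex hulls belong to one semialgebraic family, indexed by the vertices of $\Delta$ and the coefficients of $M$. They are finite by Theorem~\ref{thm:hull}, so their size is bounded in terms of the format by Proposition~\ref{prop:sa}.iv. This bounds the number of iterations.

All points of $S$ are vertices of $X$, so encoding lengths do not accumulate. Each iteration therefore takes time polynomial in $N$ and the input length.
\end{proof}

\subsection{Breakpoint algorithm}

Let $p=1$. A minimal solution set $S$ gives $Y^*=FS$, and the feasible set is no longer needed. For each $y\in Y^*$, eliminate $w$ from the condition in \eqref{eq:E}. This expresses $\{\lambda>0:y\in E(\lambda)\}$ as a union of points and intervals. Sort all end points, determine $E$ on each open interval that they leave in $(0,\infty)$, and report the points at which the two adjacent values differ.

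\begin{theorem}\label{thm:breakalg}
For every reduced pattern with $p=1$, this procedure finds all breakpoints from a minimal solution set in output-polynomial time, without solving a further linear program.
\end{theorem}
\begin{proof}
Correctness is Proposition~\ref{prop:break}. There are $N$ formulas, each with $k+1$ variables and $\mathcal O(N)$ inequalities of bounded degree. So Proposition~\ref{prop:sa}.vi gives the running time.
\end{proof}

Theorems~\ref{thm:correct}, \ref{thm:time}, and~\ref{thm:breakalg} prove Theorem~\ref{thm:main}.ii. The breakpoints are returned as algebraic numbers, which cannot be avoided even for PBLP of rank three. Indeed, let $X=\{x\in\R^3_\geqq:x_1+x_2+x_3=1\}$, and let its vertices have the images $(4+4\lambda,0)$, $(0,4)$, and $(\frac78,3+\lambda)$. The slack in the proof of Theorem~\ref{thm:pblp} becomes $\lambda^2-\frac18$, so $1/\sqrt8$ is a breakpoint.

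\section{Conclusion}

The weight cone determines how a parametric multi-objective linear program can be solved. If the cone is polyhedral, the program is equivalent to a non-parametric one, as in the two cases of~\cite{YNR}. If it is concave, the weight set components have polyhedral convex hulls, and a minimal solution set can be computed in output-polynomial time. In all other cases, this is impossible unless $\mathrm P=\mathrm{NP}$. For the general biobjective program with one parameter, the boundary lies between rank three and rank four. Our algorithms use quantifier elimination, and the degree of their running time grows with the format. A practical implementation for rank three remains to be developed.

\end{document}
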